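\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assum}{Assumption}
\renewcommand{\theassum}{(A\arabic{assum})}
\newtheorem{oracle}{Oracle}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
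\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Every order of convergence in nonsmooth optimization\\ via differentiated Taylor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a nonsmooth minimum of a function such as a largest eigenvalue, the higher derivatives are unbounded. For this reason, the convergence theory of higher-order bundle methods excludes them. We show that these derivatives allow for arbitrarily fast convergence. By differentiating Taylor expansions with respect to their centers, we obtain a black-box method that reaches any prescribed order of convergence with a fixed number of oracle calls per iteration and without null steps. It applies to almost every linear perturbation of every semialgebraic lower-$\C^2$ function. For nondegenerate eigenvalue and sum-of-norms problems, evaluating $q\ge4$ derivatives at a \emph{single} point per iteration yields order $q-2$, for all dimensions and multiplicities. No deterministic one-call step has a better exponent. If only Hessians are available, then $2\kappa$ calls and linear algebra yield a quadratic step, where $\kappa$ is a geometric invariant of the subdifferential, and $\kappa/2$ calls are necessary for a superlinear step. For an eigenvalue of multiplicity $r$ one has $\kappa=r$.
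\end{abstract}

\section{Introduction}\label{sec:intro}

If a point has distance $\eps$ from a nondegenerate minimum of a smooth function, then the derivatives up to order $q$ at that point locate the minimum up to an error $O(\eps^q)$. Newton's method is the case $q=2$. For a nonsmooth function, minimizing one Taylor polynomial is of no use, since the polynomial ignores the kinks. Gebken and Ulbrich \cite{GU} recently showed that for $f=\max_{i\in S}f_i$, minimizing a maximum of several Taylor polynomials restores superlinear convergence of the serious steps. Their result leaves two gaps. First, a rate in terms of oracle calls is only obtained for finite $S$. Second, their oracle returns the bounded derivatives of an active function $f_i$, whereas differentiating a program for $f$ returns the derivatives of $f$ itself. For norms and eigenvalues, these are unbounded near the minimum. The experiments in \cite{GU} use this ``practical oracle'' successfully, and a theory for it is the first open problem listed there.

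We develop such a theory. It shows that the practical oracle permits results that are impossible with the oracle of \cite{GU}:
\begin{enumerate}[label=(\roman*)]
\item At the local minima of almost every linear perturbation of a semialgebraic lower-$\C^2$ function on $\R^n$, every R-order of convergence can be reached with at most $n+1$ oracle calls per iteration, by using derivatives of sufficiently high order (Thm.~\ref{thm:main} and Thm.~\ref{thm:generic}).
\item For nondegenerate problems built from largest eigenvalues and Euclidean norms, one call of order $q\ge4$ per iteration gives R-order $q-2$ (Cor.~\ref{cor:eig}). So the nonsmoothness costs two derivatives, regardless of dimension and multiplicity. For a one-call step, this cost is unavoidable (Thm.~\ref{thm:lower_one}).
\item For nondegenerate compositions of a semialgebraic sublinear function with a smooth map, the number of Hessians needed for a superlinear step is determined up to a factor of four by the geometry of the subdifferential (Thm.~\ref{thm:newton} and Thm.~\ref{thm:lower_hess}).
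\end{enumerate}
The methods are not told the nonsmooth structure of $f$, an active index, or the optimal value. The closest earlier results that we know of are the following.
\begin{itemize}
\item For growth of order $p$ and finite $S$, the \emph{trust-region bundle method} of \cite{GU} has order $((q+\sigma)/p)^{1/|S|}$ per call, where $\sigma<1$. It requires no nondegeneracy, so it covers some finite maxima that our assumptions exclude.
\item The \emph{bundle Newton method} of Lewis and Wylie \cite{LW} uses the Hessians of $f$ and is $k$-step quadratically convergent for nondegenerate maxima of $k$ smooth functions. Their experiments include eigenvalue functions, but their theorem does not.
\item The \emph{$\cV\cU$-algorithm} \cite{MS} is superlinear in serious steps. \emph{SuperPolyak} \cite{CD} is superlinear in oracle calls, but needs a sharp minimum and the optimal value.
\item \emph{Structured Newton methods} for eigenvalue and composite problems \cite{OW,SF,BIM} converge quadratically. They need access to the underlying matrices or to the factors of the composition.
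\end{itemize}

Our idea can be seen from $f(z)=\|z\|$. A Taylor polynomial centered at $y\neq0$ does not approximate $f$ on any neighborhood of the origin. However, it is exact \emph{at} the origin, and this is true for every $y$. Hence all its derivatives with respect to the center $y$ vanish at the origin, and a single oracle call yields many polynomial equations for the minimum. In general, the origin is replaced by the manifold along which $f$ is nonsmooth. The differentiated polynomials describe this manifold, and the values of $f$ on it, to high accuracy. The unboundedness of the derivatives is what makes these equations well conditioned.

Several ingredients are borrowed. The use of cuts as equality constraints is from \cite{LW,CD}. The prescribed sequence of radii and the globalization by repeated attempts follow \cite{GU,GUb}. The underlying geometry is that of partial smoothness \cite{L}, and the observation that large curvature reveals the normal space of the manifold was made for BFGS in \cite{LO}. Puiseux expansions were used for first-order estimates in \cite{BDL}.

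After the preliminaries in Sec.~\ref{sec:prelim}, we define the models and estimate their errors in Sec.~\ref{sec:models}. Sec.~\ref{sec:methods} contains the local methods, and Sec.~\ref{sec:classes} verifies their assumptions. Lower bounds are proved in Sec.~\ref{sec:lower}. Sec.~\ref{sec:global} treats globalization, and Sec.~\ref{sec:outlook} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, $\alpha$ denotes a multi-index, and $T^Kf(z,y)$ is the Taylor polynomial of $f$ of degree $K$ with center $y$, evaluated at $z$. ``Smooth'' means $\C^\infty$. We write $\Sym^r_0$ for the space of symmetric $r\times r$ matrices with trace zero. Throughout, $f:\R^n\to\R$ is locally Lipschitz, $\partial f$ is its Clarke subdifferential, and $f'(x;u)$ is its directional derivative. A function is \emph{lower-$\C^2$} if it is locally the maximum of a compact family of $\C^2$ functions, as in \cite[Def.~10.29]{RW}. Finite convex functions are examples. For such functions, $f'(x;\cdot)$ is the support function of $\partial f(x)$ \cite[Thm.~10.31]{RW}.

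In Sec.~\ref{sec:classes} and Sec.~\ref{sec:lower} we use the dimension theory of semialgebraic sets \cite{BCR} and two further facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \emph{Projection formula} \cite{BDLS}. If $f$ is semialgebraic, then $\R^n$ is a finite disjoint union of semialgebraic analytic manifolds $M$ such that $f|_M$ is analytic and $\partial f(x)\subseteq\nabla_Mf(x)+(T_xM)^\perp$ for all $x\in M$. Here $\nabla_Mf$ is the gradient of $f|_M$. (The inclusion persists when a partition is refined, which is why the pieces can be taken analytic.)
\item\label{F2} \emph{Puiseux's theorem with parameters} \cite{P}. Let $A$ be a semialgebraic analytic manifold and let $\phi:A\times[0,\infty)\to\R$ be continuous and semialgebraic. Then there are $N\in\N$ and a semialgebraic set $Z\subseteq A$ with $\dim Z<\dim A$ such that $(a,\tau)\mapsto\phi(a,\tau^N)$, $\tau\ge0$, has an analytic extension near each point of $(A\setminus Z)\times\{0\}$.
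\end{enumerate}
We also need an elementary observation. Let $\varphi$ be a finite sublinear function and let $D$ be a dense set of points at which it is differentiable. Then
\begin{equation}\label{eq:hull}
\partial\varphi(0)=\operatorname{cl}\operatorname{conv}\{\nabla\varphi(u):u\in D\}.
\end{equation}
Indeed, the right-hand side is contained in the left, and their support functions agree on $D$ because $\varphi(u)=\ip{\nabla\varphi(u)}{u}$.

\section{Differentiated Taylor models and error estimates}\label{sec:models}

Our oracle refers to $f$ alone and not to a representation of it.

\begin{oracle}\label{oracle}
A call of order $q$ at $y$ returns $f(y)$ and the derivatives of $f$ at $y$ up to order $q$, provided that $f$ is $\C^q$ near $y$. Otherwise, it returns $f(y)$ and one subgradient.
\end{oracle}

We allow these derivatives to be unbounded. We only ask that $f$ behaves smoothly along certain rays that start on a manifold through the minimum $x^*$.

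\begin{assum}\label{A1}
There are a smooth submanifold $M\ni x^*$, an integer $N\ge1$ and directions $u_1,\dots,u_k\in\R^n$ with the following properties. Near each point $(x^*,u_i,0)\in M\times\R^n\times\R$ there is a smooth function $F$ with
\[
F(x,u,\tau)=f(x+\tau^Nu)\quad\text{for }\tau\ge0 .
\]
Furthermore, $x^*$ is a critical point of the smooth function $f|_M$ with positive definite Hessian.
\end{assum}

For norms and eigenvalues we will have $N=1$. Larger values of $N$ allow for fractional powers, as in $|x|+|x|^{3/2}$. Let $\cU=T_{x^*}M$ and $\cV=\cU^\perp$, and let $\Pi$ be the orthogonal projection onto $\cU$. We parametrize $M$ near $x^*$ by
\[
\chi(\xi)=x^*+\xi+\psi(\xi),\qquad \xi\in\cU,\quad\psi(\xi)\in\cV,\quad\psi(0)=0,\quad D\psi(0)=0,
\]
and set $Q=\nabla^2(f\circ\chi)(0)\succ0$.

Lipschitz continuity gives $F(x,u,\tau)-f(x)=O(\tau^N)$ for $\tau\ge0$. Hence there are smooth functions $H$ and $G=\nabla_uH$ such that, for $x\in M$ and $\tau>0$,
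\begin{equation}\label{eq:HG}
f(x+\tau^Nu)=f(x)+\tau^NH(x,u,\tau),\qquad \nabla f(x+\tau^Nu)=G(x,u,\tau).
\end{equation}
In particular, $f$ is smooth near these points. The function $h(u):=H(x^*,u,0)=f'(x^*;u)$ is positively homogeneous and smooth near each $u_i$. Inserting $x=\chi(\xi)$ in \eqref{eq:HG} and differentiating at $\xi=0$ yields
\begin{equation}\label{eq:tangential}
\Pi G(x^*,u,\tau)=\tau^N\nabla_\xi H(x^*,u,\tau).
\end{equation}
Thus $\nabla h(u)\in\cV$.

Fix an integer $s\ge0$. From now on, $a=(i,\alpha)$ runs through all pairs with $1\le i\le k$ and $|\alpha|\le s$. We set $\delta_a=1$ if $\alpha=0$, and $\delta_a=0$ otherwise. The second assumption says that the chosen directions see all of $\cV$.

\begin{assum}\label{A2}
The vectors $\Gamma_a:=(\partial^\alpha\nabla h(u_i),-\delta_a)$ span $\cV\times\R$.
\end{assum}

\begin{example}\label{ex:max}
Let $f$ be the maximum of smooth functions $f_1,\dots,f_k$ that are all active at a local minimum $x^*$ and have affinely independent gradients there. Let $M=\{f_1=\dots=f_k\}$ and suppose that $Q\succ0$. Choose $u_i$ such that $\ip{\nabla f_i(x^*)-\nabla f_j(x^*)}{u_i}>0$ for all $j\ne i$. Then both assumptions hold with $N=1$, $s=0$ and $F=f_i(x+\tau u)$.
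\end{example}

We now define the models. For $K\ge N$, we expand $\rho\mapsto f(z+\rho^N(y-z))$ around $\rho=1$ and evaluate the expansion at $\rho=0$, in the manner of Richardson extrapolation:
\begin{equation}\label{eq:T}
\T f(z,y):=\sum_{j=0}^K\frac{(-1)^j}{j!}\,\frac{d^j}{d\rho^j}f\big(z+\rho^N(y-z)\big)\Big|_{\rho=1}.
\end{equation}
By the chain rule, this is a linear combination of the terms $D^lf(y)(z-y)^l$, $l\le K$, with coefficients that depend only on $K$ and $N$. For $N=1$ it equals $T^Kf(z,y)$. Given a point $x$ and a distance $t>0$, the \emph{differentiated Taylor model} of degree $K$ consists of the polynomials
\begin{equation}\label{eq:P}
P_a(z):=t^{|\alpha|}\,\partial_y^\alpha\,\T f(z,y)\big|_{y=y_i},\qquad y_i:=x+tu_i .
\end{equation}
It can be formed from $k$ oracle calls of order $K+s$. For $N=1$ and $s=0$, the $P_a$ are the cuts that \cite{GU} uses with the practical oracle.

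Part (a) of the next lemma shows that the model is highly accurate on $M$, although (b) only bounds its derivatives by negative powers of $t$. Here and below, constants in $O(\cdot)$ may depend on $f$, $M$, the $u_i$, $N$, $K$ and $s$, but not on $x$, $z$, $\xi$ or $t$.

\begin{lemma}\label{lem:model}
Assume \ref{A1}, let $K\ge N$ and set $\mu=(K+1)/N$. There is $c>0$ such that the following holds whenever $0<t\le c$ and $\|x-x^*\|,\|z-x^*\|,\|\xi\|\le ct$:
\begin{enumerate}[label=(\alph*)]
\item $D^j\big[(P_a-\delta_af)\circ\chi\big](\xi)=O(t^{\mu-j})$ for $j=0,1,2$;
\item $D^jP_a(z)=O(t^{1-j})$ for $j=1,2,3$;
\item $(\nabla P_a(z),-\delta_a)=\Gamma_a+O\big(t^{1/N}+\|x-x^*\|/t+\|z-x^*\|/t\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau=t^{1/N}$. For small $c$, all arguments of $F$ and $H$ below lie in fixed compact subsets of their domains.

\textbf{(a)} Let $z=\chi(\xi)$, let $y$ be close to $y_i$, and set $u=(y-z)/t$. Then $f(z+\rho^N(y-z))=F(z,u,\rho\tau)$ for $\rho\in[0,1]$. Taylor's formula in $\rho$ gives
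\[
\T f(z,y)-f(z)=t^\mu E\Big(z,\frac{y-z}{t},\tau\Big),\qquad
E(z,u,\tau):=\frac{(-1)^K}{K!}\int_0^1\rho^K(\partial_\tau^{K+1}F)(z,u,\rho\tau)\,d\rho .
\]
The function $E$ is smooth. Applying $t^{|\alpha|}\partial_y^\alpha$ yields
\[
(P_a-\delta_af)(\chi(\xi))=t^\mu(\partial_u^\alpha E)\Big(\chi(\xi),\frac{y_i-\chi(\xi)}{t},\tau\Big).
\]
Each derivative with respect to $\xi$ contributes a factor $O(1/t)$.

\textbf{(b)} Let $h_\tau=H(x^*,\cdot,\tau)$, so that $f(x^*+tu)=f(x^*)+th_\tau(u)$. Inserting this in \eqref{eq:T} gives
\begin{equation}\label{eq:scaled}
P_a(x^*+tw)=\delta_af(x^*)+t\,\partial_u^\alpha\T h_\tau(w,u)\big|_{u=\hat u_i},\qquad \hat u_i:=u_i+\frac{x-x^*}{t}.
\end{equation}
The claim follows because $\T h_\tau(w,u)$ is smooth in $(w,u,\tau)$.

\textbf{(c)} By \eqref{eq:scaled}, it suffices to show that $\nabla_w\T h(0,u)=\nabla h(u)$ for $u$ near $u_i$. By homogeneity, the gradient of $w\mapsto h(w+\rho^N(u-w))$ at $w=0$ is
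\[
(1-\rho^N)\nabla h(\rho^Nu)=(1-\rho^N)\nabla h(u).
\]
This is a polynomial in $\rho$ of degree at most $K$, so \eqref{eq:T} returns its value at $\rho=0$.
\end{proof}

Most of the $P_a$ are redundant, and $\dim\cV$ is unknown. Suppose that we have a bound $\|x-x^*\|\le\eps$. We then set
\begin{equation}\label{eq:scales}
\omega=\log(1/\eps),\qquad t=\omega\eps,
\end{equation}
and apply the following \emph{selection rule}. Start with $I=\emptyset$ and go through the indices in any order. Add $a$ to $I$ if the distance from $(\nabla P_a(x),-\delta_a)$ to the span of the previously selected vectors exceeds $\omega^{-1/2}$.

\begin{lemma}\label{lem:select}
Assume \ref{A1} and \ref{A2}, and let $K\ge N$. If $\eps$ is small enough and $\|x-x^*\|\le\eps$, then $(\Gamma_a)_{a\in I}$ is a basis of $\cV\times\R$.
\end{lemma}

\begin{proof}
By Lem.~\ref{lem:model}(c), the tested vectors differ from the $\Gamma_a$ by $O(1/\omega)$. Suppose inductively that the $\Gamma_a$ selected so far are linearly independent. There are only finitely many such families. Hence the next tested distance differs by $O(1/\omega)$ from the corresponding distance for the $\Gamma_a$, and the latter is either zero or at least a fixed positive constant. For large $\omega$, an index is therefore added if and only if its vector $\Gamma_a$ is independent of the previous ones. The claim follows from \ref{A2}.
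\end{proof}

\section{Local methods of arbitrary order}\label{sec:methods}

We will construct steps that turn the bound $\|x-x^*\|\le\eps$ into a bound $O(t^\nu)$ with $\nu>1$. To absorb the unknown constant, we prescribe the radii by
\begin{equation}\label{eq:radii}
\eps_{j+1}=\omega_jt_j^\nu,\qquad\text{where }\omega_j=\log(1/\eps_j),\quad t_j=\omega_j\eps_j .
\end{equation}
The logarithmic factors do not reduce the order.

\begin{lemma}\label{lem:radii}
For $\nu>1$ there is $\bar\eps(\nu)>0$ such that $\eps_1\le\bar\eps(\nu)$ implies $\eps_{j+1}\le\eps_j/2$ and $\eps_j\le\eps_1^{\nu^{j-1}/2}$ for all $j$.
\end{lemma}

\begin{proof}
We have $\omega_{j+1}=\nu\omega_j-(\nu+1)\log\omega_j$. For large $\omega_1$, induction gives $\omega_j+\log2\le\omega_{j+1}\le\nu\omega_j$. Consequently,
\[
\frac{\omega_j}{\nu^{j-1}}\ge\omega_1-(\nu+1)\sum_{i\ge1}\nu^{-i}\log(\nu^{i-1}\omega_1),
\]
which is at least $\omega_1/2$ for large $\omega_1$.
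\end{proof}

\subsection{The general method}

The next iterate is obtained from the subproblem
\begin{equation}\label{eq:sub}
\min_{z\in\R^n,\ \theta\in\R}\ \theta\qquad\text{s.t.}\quad P_a(z)=\delta_a\theta\quad\forall a\in I,\qquad\|z-x\|\le2\eps .
\end{equation}
The resulting method is Alg.~\ref{alg:main}. Note that $t\gg\eps$, so the oracle is called well outside the trust region. This ensures that $(y_i-x^*)/t$ is close to $u_i$, wherever $x^*$ lies in that region.

\begin{algorithm}[ht]
\caption{Method of differentiated Taylor models}\label{alg:main}
\begin{algorithmic}[1]
\Require Oracle~\ref{oracle} of order $q$, integers $N,s$ with $K:=q-s\ge2N$, directions $u_1,\dots,u_k$, point $x^1$, radius $\eps_1$.
\State Set $\nu=(K+1)/N-1$ and define $\eps_j,\omega_j,t_j$ by \eqref{eq:radii}.
\For{$j=1,2,\dots$}
\State Call the oracle at $x^j+t_ju_i$, $i=1,\dots,k$, and form the polynomials \eqref{eq:P}.
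\State Compute $I$ by the selection rule.
\State Let $(x^{j+1},\theta)$ be a local solution of \eqref{eq:sub} for $x=x^j$ and $\eps=\eps_j$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume \ref{A1} and \ref{A2}. Let $q\ge s+2N$ and
\[
\nu=\frac{q-s+1}{N}-1>1 .
\]
If $\eps$ is small enough and $\|x-x^*\|\le\eps$, then \eqref{eq:sub} has exactly one local solution $(z,\theta)$, and $\|z-x^*\|=O(t^\nu)$. If $\eps_1$ is small enough and $\|x^1-x^*\|\le\eps_1$, then Alg.~\ref{alg:main} is well defined and
\begin{equation}\label{eq:rate}
\|x^j-x^*\|\le\eps_j\le\eps_1^{\nu^{j-1}/2}\qquad\forall j\in\N .
\end{equation}
Thus it converges with R-order $\nu$, using $k$ oracle calls per iteration.
\end{theorem}

\begin{proof}
We apply Lem.~\ref{lem:model} with $\mu=\nu+1$. All points below have distance $O(\eps)=o(t)$ from $x^*$, where $o(\cdot)$ refers to $\eps\to0$.

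\textbf{Part 1:} We solve the equality constraints. Introduce coordinates $\xi\in\cU$ and $\zeta=(b,\vartheta)\in\cV\times\R$ by
\[
z=\chi(\xi)+b,\qquad\theta=f(\chi(\xi))+\vartheta .
\]
Every point of the trust region satisfies $\|\xi\|\le3\eps$ and $\|b\|\le4\eps$. We work on the set defined by these two inequalities. The equality constraints read $\Psi(\xi,\zeta)=0$, where
\[
\Psi(\xi,\zeta):=\big(P_a(\chi(\xi)+b)-\delta_af(\chi(\xi))-\delta_a\vartheta\big)_{a\in I}.
\]
Let $\Gamma_I:\cV\times\R\to\R^I$ be the linear map with rows $\Gamma_a$. It is invertible by Lem.~\ref{lem:select}, and it is one of finitely many maps. Lem.~\ref{lem:model} gives
\begin{equation}\label{eq:Psi}
D_\xi^j\Psi(\xi,0)=O(t^{\nu+1-j})\ \ (j\le2),\qquad D^j\Psi=O(t^{1-j})\ \ (1\le j\le3),\qquad D_\zeta\Psi=\Gamma_I+o(1).
\end{equation}
So for small $\eps$, the map $\zeta\mapsto\zeta-\Gamma_I^{-1}\Psi(\xi,\zeta)$ has Lipschitz constant at most $1/2$ on the convex set $\{\|b\|\le4\eps\}\times\R$. It moves the origin by $O(t^{\nu+1})=o(\eps)$. It therefore maps a ball of radius $O(t^{\nu+1})$ into itself and has exactly one fixed point $\zeta(\xi)=(b(\xi),\vartheta(\xi))$ in that convex set. We have $\zeta(\xi)=O(t^{\nu+1})$, and $\zeta$ is smooth by the implicit function theorem.

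\textbf{Part 2:} We estimate the derivatives of $\zeta$. By \eqref{eq:Psi} and the mean value theorem, at $(\xi,\zeta(\xi))$ we have
\[
D_\xi\Psi=O(t^\nu)+O(\|\zeta\|/t)=O(t^\nu),\qquad
D_\xi^2\Psi=O(t^{\nu-1})+O(\|\zeta\|/t^2)=O(t^{\nu-1}).
\]
Differentiating $\Psi(\xi,\zeta(\xi))=0$ once gives $D\zeta=O(t^\nu)$. Differentiating twice gives
\[
\|D^2\zeta\|=O\big(\|D_\xi^2\Psi\|+t^{-1}\|D\zeta\|+t^{-1}\|D\zeta\|^2\big)=O(t^{\nu-1}).
\]

\textbf{Part 3:} Let $z(\xi)=\chi(\xi)+b(\xi)$ and $\theta(\xi)=f(\chi(\xi))+\vartheta(\xi)$. By Part 1, \eqref{eq:sub} is equivalent to minimizing $\theta(\xi)$ subject to $\|\xi\|\le3\eps$ and $\|z(\xi)-x\|^2\le4\eps^2$. By Part 2,
\[
\nabla\theta(0)=O(t^\nu),\qquad\nabla^2\theta(\xi)=Q+o(1),\qquad\nabla_\xi^2\|z(\xi)-x\|^2=2\,\mathrm{Id}+o(1).
\]
So this is a convex problem with a uniformly strongly convex objective, and $\xi=0$ is feasible. It has exactly one local solution $\xi$. From $\theta(\xi)\le\theta(0)$ we get $\xi=O(t^\nu)$, and hence $\|z(\xi)-x^*\|=O(t^\nu)$.

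\textbf{Part 4:} For small $\eps$, the last bound is at most $\omega t^\nu$. Now \eqref{eq:rate} follows by induction and Lem.~\ref{lem:radii}.
\end{proof}

\begin{remark}\label{rem:growth}
\begin{enumerate}[label=(\alph*)]
\item In Ex.~\ref{ex:max}, the order is $\nu=q$, compared with $(q+\sigma)/2$ in \cite{GU}. In contrast to \cite{GU}, local solutions of the subproblem suffice.
\item Suppose that instead of $Q\succ0$ we only have $f(z)\ge f(x^*)+\beta\|z-x^*\|^p$ for $z\in M$, with $\beta>0$ and $1\le p<\mu$. Part 1 remains valid. For a global solution of \eqref{eq:sub}, the inequality $\theta(\xi)\le\theta(0)$ gives $\beta\|\xi\|^p=O(t^\mu)$. So the method converges with order $\mu/p$ if this value is used for $\nu$ in \eqref{eq:radii}.
\end{enumerate}
\end{remark}

\subsection{Quadratic convergence from Hessians and linear algebra}

Let $N=1$. For order two, the subproblem can be replaced by linear algebra. Denote the polynomials \eqref{eq:P} of degree $K=1$ by $L_a$. For $|\alpha|\le1$ they are
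\[
L_{(i,0)}(z)=f(y_i)+\ip{\nabla f(y_i)}{z-y_i},\qquad
\big(L_{(i,\alpha)}(z)\big)_{|\alpha|=1}=t\,\nabla^2f(y_i)(z-y_i).
\]
If the Hessians were bounded, the selection rule would discard all functions of the second kind. Hessians of size $1/t$ make them useful.

The affine functions $L_a$ carry no information on the curvature of $M$. As in sequential quadratic programming, this information is supplied by a Lagrangian. Given multipliers $\lambda_a$, we use
\begin{equation}\label{eq:Lag1}
\Lambda=\sum_a\lambda_aP_a\qquad\text{with $P_a$ of degree }K=2 .
\end{equation}
This requires an oracle of order $s+2$. For $s=1$, only one directional derivative of each Hessian occurs in \eqref{eq:Lag1}, so one more call per direction can replace it. With $w_i=(\lambda_{(i,\alpha)})_{|\alpha|=1}\in\R^n$, we then use
\begin{equation}\label{eq:Lag2}
\Lambda(z)=\sum_{i=1}^k\Big(\lambda_{(i,0)}T^2f(z,y_i)+\frac{T^2f(z,y_i+t^2w_i)-T^2f(z,y_i)}{t}\Big).
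\end{equation}

\begin{algorithm}[ht]
\caption{Newton variant}\label{alg:newton}
\begin{algorithmic}[1]
\Require Oracle~\ref{oracle}, integer $s$, directions $u_1,\dots,u_k$, point $x^1$, radius $\eps_1$.
\State Define $\eps_j,\omega_j,t_j$ by \eqref{eq:radii} with $\nu=2$.
\For{$j=1,2,\dots$}
\State Call the oracle at $x^j+t_ju_i$, form the $L_a$, and apply the selection rule to them.
\State Compute $\lambda$ minimizing $\|\sum_{a\in I}\lambda_a(\nabla L_a,-\delta_a)-(0,-1)\|$, with $\lambda_a=0$ for $a\notin I$.
\State Form $\Lambda$ by \eqref{eq:Lag1} or, if $s=1$, by \eqref{eq:Lag2}.
\State Let $(x^{j+1},\theta)$ minimize the quadratic function $\Lambda(z)$ subject to $L_a(z)=\delta_a\theta$, $a\in I$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:newton}
Assume \ref{A1} with $N=1$ and \ref{A2}. If $\eps_1$ is small enough and $\|x^1-x^*\|\le\eps_1$, then Alg.~\ref{alg:newton} is well defined and \eqref{eq:rate} holds with $\nu=2$. An iteration uses $k$ calls of order $s+2$ with \eqref{eq:Lag1}, and $2k$ calls of order two with \eqref{eq:Lag2}.
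\end{theorem}

\begin{proof}
As before, it suffices to show that a step from $\|x-x^*\|\le\eps$ is well defined and has error $O(t^2)$.

\textbf{Part 1:} Lem.~\ref{lem:model} with $K=1$ and $\mu=2$ gives
\[
L_a(x^*)=\delta_af(x^*)+O(t^2),\qquad\Pi\nabla L_a=O(t),\qquad(\nabla L_a,-\delta_a)=\Gamma_a+o(1).
\]
By Lem.~\ref{lem:select}, the projections of the vectors $(\nabla L_a,-\delta_a)$, $a\in I$, onto $\cV\times\R$ form a uniformly well-conditioned basis. They differ from the vectors themselves by $O(t)$. Since $(0,-1)\in\cV\times\R$, it follows that
\begin{equation}\label{eq:mult}
\lambda=O(1),\qquad\sum_a\lambda_a\nabla L_a=O(t),\qquad\sum_a\lambda_a\delta_a=1+O(t).
\end{equation}
It also follows that the constraints can be solved for $\theta$ and the $\cV$-component of $z$. The feasible points are
\begin{equation}\label{eq:affine}
z=x^*+b_0+\xi+B\xi,\quad\xi\in\cU,\qquad\text{where }b_0=O(t^2),\quad B=O(t).
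\end{equation}

\textbf{Part 2:} We claim that
\begin{equation}\label{eq:Lag_est}
\begin{gathered}
\nabla\Lambda(x^*)=O(t),\qquad\Pi\nabla\Lambda(x^*)=O(t^2),\\
\nabla^2\Lambda=O(1/t),\qquad\nabla^2\Lambda\,\Pi=O(1),\qquad\Pi\nabla^2\Lambda|_\cU=Q+O(t).
\end{gathered}
\end{equation}
For a function $\phi$ of $u$, let $\ell_0[\phi]=\sum_a\lambda_a\partial^\alpha\phi(\hat u_i)$, with $\hat u_i$ from \eqref{eq:scaled}. Set $\ell=\ell_0$ in the case \eqref{eq:Lag1}. In the case \eqref{eq:Lag2}, set
\[
\ell[\phi]=\sum_i\Big(\lambda_{(i,0)}\phi(\hat u_i)+\frac{\phi(\hat u_i+tw_i)-\phi(\hat u_i)}{t}\Big).
\]
In both cases, $\Lambda(z)=\ell[u\mapsto T^2f(z,x^*+tu)]$. If the derivatives of $\phi$ of orders $0,\dots,s+1$ are $O(1)$, then $\ell[\phi]=\ell_0[\phi]+O(t)=O(1)$. Below, $G$, $H$ and their derivatives are evaluated at $(x^*,u,t)$, so they all have this property. Since $\nabla L_a=\partial_u^\alpha G(x^*,\hat u_i,t)$, \eqref{eq:mult} yields
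\[
\ell[G]=O(t),\qquad\ell[1]=1+O(t).
\]

Let $y=x^*+tu$. Differentiating the second identity in \eqref{eq:HG} gives
\[
\nabla^2f(y)u=\partial_\tau G,\qquad t\,\nabla^2f(y)=D_uG,\qquad\nabla^2f(y)|_\cU=D_\xi G .
\]
Applying $\ell$ to the last two equations proves the third and fourth estimate in \eqref{eq:Lag_est}. The first equation shows that $\nabla_zT^2f(x^*,y)=G-t\partial_\tau G$. By \eqref{eq:tangential},
\[
\Pi(G-t\partial_\tau G)=-t^2\partial_\tau\nabla_\xi H .
\]
Applying $\ell$ proves the first and second estimate. Finally, differentiating $f(\chi(\xi)+tu)=f(\chi(\xi))+tH(\chi(\xi),u,t)$ twice at $\xi=0$ gives
\[
\Pi\nabla^2f(y)|_\cU+\ip{G}{D^2\chi(0)}=Q+t\,\nabla_\xi^2H .
\]
Applying $\ell$ proves the last estimate.

\textbf{Part 3:} Insert \eqref{eq:affine} into $\Lambda$. By \eqref{eq:Lag_est}, the resulting quadratic function of $\xi$ has Hessian $Q+O(t)$. Its gradient at $\xi=0$ is
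\[
(\Pi+B^\top)\big(\nabla\Lambda(x^*)+\nabla^2\Lambda\,b_0\big)=O(t^2).
\]
So it has a unique minimizer $\xi=O(t^2)$, and the corresponding point satisfies $z=x^*+O(t^2)$.
\end{proof}

\section{Verification of the assumptions}\label{sec:classes}

\subsection{Eigenvalues, norms and other compositions}

Following \cite{S}, suppose that near $x^*$ we have
\begin{equation}\label{eq:comp}
f(x)=g(x)+\varphi(c(x)),\qquad c(x^*)=0 .
\end{equation}
Here $g$ and $c:\R^n\to\R^m$ are smooth, $\varphi$ is sublinear and semialgebraic, and $\partial\varphi(0)$ has nonempty interior. None of $g,c,\varphi,m$ is known to the methods. We call $x^*$ \emph{nondegenerate} if $J=Dc(x^*)$ is surjective and $x^*$ is a critical point of $g$ on $M=c^{-1}(0)$ with positive definite Hessian. Strict complementarity is not required.

If $\varphi$ is smooth near $X$, let
\[
\mathcal O_s(X)=\spn\{\partial^\alpha(\nabla\varphi,1)(X):|\alpha|\le s\}\subseteq\R^{m+1}.
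\]
Let $\kappa(\varphi)$ be the least $k$ for which $\mathcal O_1(X_1)+\dots+\mathcal O_1(X_k)=\R^{m+1}$ for some $X_1,\dots,X_k$. Geometrically, this is the number of tangent spaces to the set of gradients of $\varphi$ that are needed to affinely span $\R^m$. The same count appears in Terracini's lemma on secant varieties \cite{La}. By \eqref{eq:hull}, $\kappa(\varphi)\le m+1$, with equality for polyhedral $\varphi$.

\begin{lemma}\label{lem:comp}
Let $x^*$ be nondegenerate for \eqref{eq:comp}, and let $\varphi$ be smooth near $Ju_1,\dots,Ju_k$. Then \ref{A1} holds with $N=1$, and \ref{A2} holds if $\sum_i\mathcal O_s(Ju_i)=\R^{m+1}$. In particular, for suitable directions, Alg.~\ref{alg:newton} converges with order two using $2\kappa(\varphi)$ calls of order two per iteration.
\end{lemma}

\begin{proof}
For $x\in M$ we can write $c(x+\tau u)=\tau\tilde c(x,u,\tau)$, where $\tilde c$ is smooth and $\tilde c(x^*,u,0)=Ju$. Hence $F=g(x+\tau u)+\tau\varphi(\tilde c(x,u,\tau))$ is as required in \ref{A1}.

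The space $\cV$ is the range of $J^\top$, and criticality gives $\nabla g(x^*)=-J^\top\lambda^*$ for some $\lambda^*$. So $\nabla h(u)=J^\top(\nabla\varphi(Ju)-\lambda^*)$. The isomorphism $(\gamma,\delta)\mapsto(J^\top(\gamma-\delta\lambda^*),-\delta)$ from $\R^{m+1}$ to $\cV\times\R$ thus maps $(\nabla\varphi(Ju),1)$ to $(\nabla h(u),-1)$. Since $J$ is surjective, it maps $\sum_i\mathcal O_s(Ju_i)$ onto the span of the $\Gamma_a$.
\end{proof}

Largest eigenvalues have the form \eqref{eq:comp}. Let $A(x)$ be a smooth symmetric matrix function whose largest eigenvalue has multiplicity $r\ge2$ at $x^*$. The invariant subspace of the $r$ largest eigenvalues has a smooth orthonormal basis $W(x)$ near $x^*$. With $\Phi=W^\top AW$,
\[
\lmax(A(x))=\tfrac1r\tr\Phi(x)+\lmax(c(x)),\qquad c(x)=\Phi(x)-\tfrac1r\tr\Phi(x)\,\mathrm{Id}\in\Sym_0^r .
\]
Surjectivity of $J$ is the usual transversality condition of eigenvalue optimization \cite{SF}.

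\begin{corollary}\label{cor:eig}
Let $x^*$ be nondegenerate for \eqref{eq:comp}. Suppose that $\varphi$ is a sum of functions of separate blocks of variables, each of which is the Euclidean norm on some $\R^d$, $d\ge2$, or $\lmax$ on some $\Sym_0^{r'}$, $r'\ge2$. Let $r$ be the largest $r'$, or $r=2$ if there are only norms. Then the following holds locally, for almost every choice of directions.
\begin{enumerate}[label=(\alph*)]
\item For $q\ge4$, Alg.~\ref{alg:main} with $N=1$ and $s=2$ converges with R-order $q-2$ using one oracle call per iteration. For $q=4$, so does Alg.~\ref{alg:newton}.
\item Alg.~\ref{alg:newton} with \eqref{eq:Lag2} converges with R-order two using $2r$ calls of order two per iteration.
\end{enumerate}
\end{corollary}

\begin{proof}
We check the condition of Lem.~\ref{lem:comp} for $(k,s)=(1,2)$ and for $(k,s)=(r,1)$. The points $X_i=Ju_i$ are generic because $J$ is surjective. It suffices to show that $e=0$ whenever all derivatives of $\ip{e}{\nabla\varphi}$ of orders $1,\dots,s$ vanish at $X_1,\dots,X_k$. This can be done for each block separately.

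For the norm, $\ip{e}{\nabla\varphi(X)}=\ip{e}{v}$ with $v=X/\|X\|$. For $\lmax$, we have $\ip{e}{\nabla\varphi(X)}=v^\top ev$, where $v$ is a unit eigenvector of the simple largest eigenvalue of $X$. Rotating $X$ rotates $v$. Hence the derivatives of orders $1,\dots,s$ of these functions of $v$ vanish along all great circles through the points $v_i=v(X_i)$.

\textbf{(a)} For the norm, the first derivatives show that $e$ is parallel to $v_1$. The second derivatives give $\ip{e}{v_1}=0$. For $\lmax$, the first derivatives give $ev_1=\rho v_1$ for some $\rho$. The second derivatives give $w^\top ew=\rho$ for all unit vectors $w\perp v_1$. So $e=\rho\,\mathrm{Id}$, and $e=0$ because $\tr e=0$.

\textbf{(b)} For the norm, $e$ is parallel to both $v_1$ and $v_2$, so $e=0$. For $\lmax$, all $v_i$ are eigenvectors of $e$. Generic vectors $v_1,\dots,v_r$ span $\R^{r'}$, and no two of them are orthogonal. So they belong to a single eigenvalue, and again $e=0$.
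\end{proof}

For $\lmax$ on $\Sym^r_0$ we have exactly $\kappa=r$, although $m+1=r(r+1)/2$. Indeed, for $k<r$ there is a unit vector $w\perp v_1,\dots,v_k$. The function $\ip{w}{v(X)}^2$ is a nonzero linear function of $(\nabla\varphi(X),1)$, and it vanishes together with its gradient at every $X_i$. Cor.~\ref{cor:eig} covers the Half-and-half function and the nondegenerate instances of the eigenvalue problem from the experiments in \cite{GU}.

\subsection{Almost all semialgebraic problems}

The next result shows that our assumptions describe the typical situation. Its dimension count follows the genericity arguments of \cite{DIL}.

\begin{theorem}\label{thm:generic}
Let $f_0:\R^n\to\R$ be semialgebraic and lower-$\C^2$. There is $N\in\N$ such that for almost every $v\in\R^n$, every local minimum $x^*$ of $f=f_0-\ip{v}{\cdot}$ satisfies \ref{A1} and \ref{A2} with $s=0$ and suitable $k\le n+1$ directions. If $u_1,u_2,\dots$ are independent standard Gaussian vectors, then almost surely the assumptions at $x^*$ hold for $u_1,\dots,u_k$ for all large $k$.

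In particular, Alg.~\ref{alg:main} converges locally with R-order $(q+1)/N-1$ for every $q\ge2N$.
\end{theorem}

\begin{proof}
Let $M$ be one of the manifolds from \ref{F1} for $f_0$. Apply \ref{F2} to $A=M\times\R^n$ and $\phi(x,u,t)=f_0(x+tu)$. By passing to a common multiple, we can use the same $N$ for all $M$. Let $Z_x=\{u:(x,u)\in Z\}$, and let $M'$ be the set of $x\in M$ with $\dim Z_x=n$. Then $\dim M'<\dim M$. Consider
\[
\{(x,v):x\in M',\ v\in\partial f_0(x)\}\quad\text{and}\quad
\{(x,v):x\in M,\ v\in\partial f_0(x),\ \dim\partial f_0(x)<n-\dim M\}.
\]
Both sets are semialgebraic and have dimension less than $n$. For the first one, this uses \ref{F1}. So their projections to the $v$-space are null sets. By Sard's theorem, the set of $v$ for which $f|_M$ has a degenerate critical point is also null \cite[Ch.~1, \S7]{GP}. We exclude these null sets for all $M$.

Now let $x^*\in M$ be a local minimum of $f$. Then $v\in\partial f_0(x^*)$ and $Q\succ0$. Since $x^*\notin M'$, the set $Z_{x^*}$ is null, and \ref{A1} holds for any directions outside of it. The set $\partial f(x^*)$ is contained in $\cV$ by \ref{F1} and has the same dimension, so it affinely spans $\cV$. Its support function is $h$. By \eqref{eq:hull}, every dense subset of $\R^n\setminus Z_{x^*}$ therefore contains $\dim\cV+1$ directions whose gradients $\nabla h(u_i)$ affinely span $\cV$. This is \ref{A2} with $s=0$. Finally, a Gaussian sequence almost surely is dense and avoids $Z_{x^*}$.
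\end{proof}

\section{Lower bounds}\label{sec:lower}

We now show that the steps of Sec.~\ref{sec:methods} cannot be improved substantially. By a \emph{step} we mean any deterministic procedure that is told $\eps$ and the family of possible objectives, makes adaptive oracle calls, and returns a point. In both families below, the minimum is nondegenerate and has norm $O(\eps)$. The derivatives of $g$ and $c$ are uniformly bounded near the origin, $Q$ is uniformly positive definite, and the $\Gamma_a$ are within $O(\eps)$ of fixed vectors. Hence the estimates of Sec.~\ref{sec:methods} hold uniformly on these families.

\begin{theorem}\label{thm:lower_hess}
Let $\varphi$ be as in \eqref{eq:comp}. For almost every $\lambda\in\partial\varphi(0)$ there is $c_0>0$ with the following property. Let $k<\kappa(\varphi)/2$, $d>k$ and $\eps\in(0,1)$. For every step with $k$ calls of order two, there are unit vectors $b\in\R^d$ and $(e,e_0)\in\R^{m+1}$ such that, for
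\[
f(X,w)=\varphi\big(X+\eps\ip{b}{w}e\big)+\eps\ip{b}{w}e_0-\ip{\lambda}{X}+\tfrac12\|w\|^2,\qquad(X,w)\in\R^m\times\R^d,
\]
and a valid oracle, the output has distance at least $c_0\eps$ from the minimum of $f$.
\end{theorem}

\begin{proof}
\textbf{Part 1:} Let $\Omega$ be an open dense semialgebraic set on which $\varphi$ is smooth, and let $\kappa=\kappa(\varphi)$. Consider the map
\[
(\Omega\times\R)^{\kappa-1}\to\R^{m+1},\qquad(X_i,\mu_i)_i\mapsto\sum_i\mu_i(\nabla\varphi(X_i),1).
\]
The range of its derivative lies in $\sum_i\mathcal O_1(X_i)$, which is a proper subspace. So the closure $\Sigma$ of its image is a semialgebraic cone of dimension at most $m$. Consequently, almost every $\lambda\in\partial\varphi(0)$ is an interior point of $\partial\varphi(0)$ with $c_0:=\dist((\lambda,1),\Sigma)>0$.

\textbf{Part 2:} Run the step on $f_0(X,w)=\varphi(X)-\ip{\lambda}{X}+\frac12\|w\|^2$, and let $(X_j,w_j)$ be its queries. If $\varphi$ is $\C^2$ near $X_j$, let $\gamma_j=\nabla\varphi(X_j)$ and $B_j=\nabla^2\varphi(X_j)$. Otherwise, let $\gamma_j$ be a limit of gradients at points of $\Omega$ tending to $X_j$, let $B_j=0$, and let the oracle return the subgradient $(\gamma_j-\lambda,w_j)$.

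Let $W$ be the span of all $(\gamma_j,1)$ and all $(B_jp,0)$, $p\in\R^m$. Replacing $B_jp$ by a difference quotient of gradients shows that each element of $W$ is a limit of linear combinations of $2k\le\kappa-1$ vectors $(\nabla\varphi(X),1)$ with $X\in\Omega$. Thus $W\subseteq\Sigma$. So there is a unit vector $(e,e_0)\perp W$ with
\[
\eta:=\ip{e}{\lambda}+e_0\ge c_0 .
\]

\textbf{Part 3:} Choose a unit vector $b\perp w_1,\dots,w_k$. We have $\ip{e}{\gamma_j}+e_0=0$ and $B_je=0$. By the chain rule, the answers given for $f_0$ are therefore valid for $f$, both with $b$ and with $-b$. In the variable $X'=X+\eps\ip{b}{w}e$,
\[
f=\varphi(X')-\ip{\lambda}{X'}+\eps\eta\ip{b}{w}+\tfrac12\|w\|^2 .
\]
Its unique minimum is given by $X'=0$ and $w=-\eps\eta b$. The minima for $b$ and $-b$ are at least $2c_0\eps$ apart, but the step returns the same point for both.
\end{proof}

The second bound shows that the exponent $q-2$ in Cor.~\ref{cor:eig}(a) is optimal. In particular, four is the least number of derivatives for which one call yields a superlinear step.

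\begin{theorem}\label{thm:lower_one}
Let $r\ge2$, $q\ge3$ and $\eps\in(0,1)$. For every step with one call of order $q$, there are unit vectors $v\in\R^r$, $b\in\R^2$ and $\sigma\in\{0,1\}$ such that, for
\[
f_\sigma(X,w)=\lmax\big(X+\sigma r\ip{b}{w}^{q-1}vv^\top\big)+\tfrac12\|w-\eps b\|^2,\qquad(X,w)\in\Sym_0^r\times\R^2,
\]
and a valid oracle, the output has distance at least $(\eps/q)^{q-2}$ from the local minimum of $f_\sigma$ whose $w$-component lies on the segment from $0$ to $\eps b$.
\end{theorem}

\begin{proof}
Let $y=(X_1,w_1)$ be the query and let $v_1$ be a unit eigenvector for $\lmax(X_1)$. Choose $v\perp v_1$ and $b\perp w_1$. If this eigenvalue is multiple, then both functions are nonsmooth at $y$. Their values agree there, and so do the subgradients generated by $v_1v_1^\top$.

If it is simple, let $v_1(\cdot)$ be the smooth unit eigenvector near $X_1$. Then
\[
\frac{d}{d\rho}\lmax(X+\rho vv^\top)=\ip{v}{v_1(X+\rho vv^\top)}^2=O\big((\|X-X_1\|+|\rho|)^2\big).
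\]
Integrating from $0$ to $r\ip{b}{w}^{q-1}=O(\|w-w_1\|^{q-1})$ gives $f_1(x)-f_0(x)=O(\|x-y\|^{q+1})$. So in both cases the oracle can give the same answer for $f_0$ and $f_1$.

The largest eigenvalue of an $r\times r$ matrix is at least its trace divided by $r$, with equality only for multiples of the identity. Minimizing $f_\sigma$ over $X$ therefore leaves
\[
\sigma\ip{b}{w}^{q-1}+\tfrac12\|w-\eps b\|^2 .
\]
For $\sigma=0$, the minimum is $w=\eps b$. For $\sigma=1$, the local minimum in question is $w=\rho b$, where $\rho\in(0,\eps)$ solves $\rho+(q-1)\rho^{q-2}=\eps$. Both are nondegenerate. Since $\rho\ge\eps/q$, their distance is $(q-1)\rho^{q-2}\ge2(\eps/q)^{q-2}$.
\end{proof}

\begin{remark}
The oracle of \cite{GU} permits no result like Cor.~\ref{cor:eig}. The sum of $\varphi(X)$ and a strongly convex quadratic function of $w$ is a maximum of affine functions. For this representation, that oracle returns only values and subgradients, whatever its order. By the classical lower bound for quadratic functions \cite{NY}, a fixed number of such calls reduces the worst-case error only by a constant factor when the dimension is large.
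\end{remark}

\section{Globalization}\label{sec:global}

The local methods need a point and a small bound on its error. Let $x^*$ be the unique global minimum of $f$. Suppose that some global method generates points $\hat x^l$, with a bounded number of oracle calls per point, and radii $\Delta_l\to0$ such that $\|\hat x^l-x^*\|\le\Delta_l$ for all large $l$. We may assume that $\Delta_l\le\bar\eps(\nu)$ for all $l$. If $f$ is convex and semialgebraic, the best iterates of the subgradient method are an example. They satisfy $f(\hat x^l)-f(x^*)=O(l^{-1/2}\log l)$ \cite[Sec.~3.2]{N}, so by the \L ojasiewicz inequality we can take $\Delta_l=\min\{\bar\eps(\nu),1/\log(l+1)\}$.

An \emph{attempt} runs Alg.~\ref{alg:main} or Alg.~\ref{alg:newton} from the most recent pair $(\hat x^l,\Delta_l)$. It is aborted if a step is undefined or longer than $2\eps_j$. In addition, at $j=2,4,8,\dots$ we generate one more point $\hat x^l$ and abort if
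\[
f(x^j)>f(\hat x^l)+\sqrt{\eps_j}.
\]
After an abort, we generate one more point $\hat x^l$ and start a new attempt.

\begin{corollary}\label{cor:global}
Under the assumptions of Thm.~\ref{thm:main} or Thm.~\ref{thm:newton}, only finitely many attempts are made, and the last one satisfies $\|x^j-x^*\|\le4\eps_j$ for all $j$. If an iteration uses $k'$ calls, then accuracy $\delta$ is reached after a total of at most
\[
(k'+o(1))\,\frac{\log\log(1/\delta)}{\log\nu}\qquad(\delta\to0)
\]
oracle calls.
\end{corollary}

\begin{proof}
An attempt that starts at a large $l$ satisfies \eqref{eq:rate}. Its steps have length at most $\eps_j+\eps_{j+1}\le2\eps_j$, and Lipschitz continuity gives $f(x^j)\le f(x^*)+\sqrt{\eps_j}$. So it is never aborted, and there is a last attempt.

By Lem.~\ref{lem:radii} and the bound on the step lengths, the last attempt converges to some $\bar x$, with $\|x^j-\bar x\|\le4\eps_j$. The value test gives $f(\bar x)\le\lim_lf(\hat x^l)=f(x^*)$, so $\bar x=x^*$. The first $j$ iterations of this attempt use $k'j+O(\log j)$ calls, and the count follows from Lem.~\ref{lem:radii}.
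\end{proof}

For example, consider the largest eigenvalue of an affine matrix function with a unique, nondegenerate minimum. From any starting point and for almost every direction $u_1$, it is minimized with at most $(1+o(1))\log\log(1/\delta)/\log(q-2)$ calls of order $q\ge4$. The multiplicity need not be known.

\section{Discussion and outlook}\label{sec:outlook}

We have shown that at a typical nonsmooth minimum, the derivatives of the objective itself support every order of convergence in terms of oracle calls. Curvature of the subdifferential reduces the number of calls per iteration, in important cases to one. Several questions remain.
\begin{itemize}
\item Our methods differ from the one in \cite{GU} in the placement of the centers and in the subproblem. We have not proved that the original method converges with the practical oracle.
\item Degenerate minima such as that of $(x_1^2+x_2^4)^{1/2}+|x_3|^{3/2}$ violate our assumptions. They appear to require different distances $t$ in different directions.
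\item The lower bounds concern single deterministic steps. Reusing derivatives from earlier iterations may raise the order, and it may narrow the gap between $\kappa/2$ and $2\kappa$.
\item All results count oracle calls in exact arithmetic, and no numerical experiments were performed. High derivatives are expensive, and the effect of rounding on \eqref{eq:Lag2} and on the selection rule has yet to be studied.
\end{itemize}

\end{document}
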